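# Conditioning Generative Diffusion Models without Weight Collapse

Claude

*Autonomous unpublished manuscript*

### Dimension-free guarantees for exact Lipschitz scores and random linear conditions

**Abstract.** A pre-trained diffusion model can be conditioned on $LY_1=v$ by reweighting the paths of a guided proposal. With the usual proposals the weights collapse as the dimension grows. We show that this can be avoided, even when the number $m$ of constraints is proportional to the dimension $d$, by freezing the drift at an implicitly defined intermediate time and state. We assume that the score is exact, that the denoiser has a dimension-free Lipschitz constant, that generation stops at a positive noise level, and that $L$ is Gaussian. The data need not be log-concave or have independent coordinates.

First, let $m\le c_0d$ for a small constant $c_0$. With probability $1-e^{-d}$ over $L$, simultaneously for every $v$, each moment of the importance weight is at most a dimension-free power of $2+|L^+v|/\sqrt d$. This includes exponentially rare conditions. Second, if $v$ is drawn from the model, the expected relative entropy stays bounded throughout the proportional range in which an explicit scalar equation has a unique, uniformly stable root. Both results give polynomial-time samplers for any fixed accuracy in total variation.

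## 1 Introduction

In scenario generation, a user prescribes some linear features of a scenario, often at unusual values, and needs the conditional distribution of everything else. Bockstael [Boc25] does this without retraining, by reweighting guided proposals of the type introduced in [SMZ17; BMS20]. Under assumptions that include moment bounds on the weights, $N$ particles and $M$ time steps give a mean squared error $C(1/N+1/M)$.

The constant is not determined there, and in the experiments a pool of 64 particles collapses to one at dimension 16. The thesis leaves open how the method scales with dimension and how much a better auxiliary process can help. We show that, for random linear conditions, a suitable auxiliary process makes the number of particles independent of the dimension.

### 1.1. Generative Diffusion Models

Let $X\sim\mu$ be the data, let $\bar B$ be an independent Brownian motion in $\mathbb R^d$, and put $Y_t=tX+\bar B_t$. Define
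$$\phi(t,y)=\log\int e^{y\cdot x-t|x|^2/2}\mu(\mathrm dx),\qquad b=\nabla\phi,\qquad \Gamma=\nabla b .$$
Thus $b(t,y)$ and $\Gamma(t,y)$ are the mean and covariance of $X$ given $Y_t=y$, and
$$\mathrm dY_t=b(t,Y_t)\,\mathrm dt+\mathrm dB_t,\qquad Y_0=0 .$$
This is the variance exploding denoising SDE after a deterministic rescaling of time and space. Knowing $b$ is equivalent to knowing the score. The output is $Y_1=X+\bar B_1$, so units are chosen such that the remaining noise has variance one.

**Assumption 1.1** (Lipschitz denoiser). *The measure $\mu$ is centered, $\phi$ is finite, and $\Gamma(t,y)\preceq\kappa I$ for all $t\in[0,3]$ and $y\in\mathbb R^d$.*

This assumption is in force throughout. It holds with $\kappa$ independent of $d$ for strongly log-concave data, for independent bounded coordinates, and for bounded regime-switching chains whose transition probabilities are bounded below. It is invariant under rotations, and it allows $Y_1$ to have exponentially many modes.

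### 1.2. Control by Guidance and Reweighting

Heuristic guidance [Chu+24] is biased. Reweighting removes the bias [Wu+24; Boc25], and finite-particle bounds are studied in [Str+26]. However, importance sampling needs a number of particles that is typically exponential in the relative entropy between target and proposal [CD18]. For the zero drift approximation of [Boc25], that entropy is of order $m$ already for standard Gaussian data. For arbitrary matrices, posterior sampling is intractable in general [Gup+24], even for product priors [BH24; MRR26].

The closest positive results come from mean-field models. Message passing was used as a diffusion drift in [AMS22; MW23]. For Gaussian designs, product priors and typical observations, [CYL24] reaches the message passing threshold with relative entropy $o(d)$, which does not prevent collapse. Total variation guarantees are known for spin glasses on the sphere [HMP24] and on the hypercube [DLSS26; LSS26; Li26]. The scheme of bounding the relative entropy by a constant and then reweighting paths is that of [DLSS26]. These analyses use the explicit form of the base measure, whereas ours is known only through its denoiser.

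### 1.3. Research and Contributions

**Definition 1.1** (Problem statement). *Let $L$ be an $m\times d$ matrix, $1\le m<d$, with independent standard Gaussian entries, independent of $Y$. Given $L$ and $v$, sample from the law $\mathbb P^*$ of $(Y_t)_{t\le1}$ conditioned on $LY_1=v$.*

Let $P$ be the projection onto the row space of $L$. Put
$$Q=I-P,\qquad \alpha=m/d,\qquad \bar v=L^+v=L^\top(LL^\top)^{-1}v,\qquad \mathsf n(y)=2+|y|/\sqrt d .$$
The constant drift approximation of [Boc25] freezes $b$ at the current time and state. We freeze it at a point determined by two implicit equations.

**Contribution 1** (Arbitrary conditions). *Let $m\le c_0(\kappa)d$. With probability at least $1-e^{-d}$ over $L$, the normalized weight satisfies $\mathbb E^\circ W^p\le\mathsf n(\bar v)^{C(\kappa,p)}$ for every $v$ and every real $p$ (Theorem 4.1).*

The value $v$ may be chosen after seeing $L$, and it may lie far in the tail of the model.

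**Contribution 2** (Typical conditions). *Let $v$ be drawn from the model, and suppose that the mean denoising error at each noise level is known. If $m$ is proportional to $d$ and stays away from an explicit excluded set (Assumption 5.1), the expected relative entropy between target and proposal is bounded independently of $d$, for $M\ge d$ time steps (Theorem 5.1).*

The excluded set is where the scalar equation of message passing loses uniqueness or stability. We do not prove hardness inside it.

**Contribution 3** (Sampling). *With polynomial work per particle, resampling has total variation error at most $\mathsf n(\bar v)^C/N$ in the first setting. In the second setting its expected error is at most $C/\log N$ (Theorem 6.1).*

Several ingredients are known. Our implicit equations are a form of the expectation consistent equations [OW05], which describe fixed points of vector message passing [RSF19; Fle+18]. Lemma 3.2 is a resolvent calculation in the manner of [PV00]. Lemma 5.1 builds on Gaussian conditioning for message passing [Bol14; BMN20; Ree25]. Applying a Gaussian comparison inequality after message passing is due to Celentano [Cel24]. The new point is that the drift is accurate up to a dimension-free *total* error for general Lipschitz denoisers, and, when $m\le c_0d$, for all conditions at once.

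### 1.4. Outline

Section 2 derives regularity of the denoiser, and Section 3 constructs the proposal. Sections 4 and 5 treat arbitrary and typical conditions. Section 6 gives the algorithm, and Section 7 discusses its limitations.

### 1.5. Preliminaries and Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\langle A\rangle=\operatorname{tr}A/d$. Constants $c,C$ depend only on $\kappa$ and on the other constants in the hypotheses at hand. We write $U=\mathcal O_*(a)$ if $\|U\|_{L^p}\le C_pa$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\mathcal O(d^{-p})$ for every $p$.

Besides Gaussian concentration and the usual bounds on Gaussian singular values, we use four facts.

**(F1)** A 1-Lipschitz real function on $(SO(d),\|\cdot\|_F)$ satisfies $\mathbb P(|f-\mathbb Ef|>s)\le2e^{-cds^2}$ under Haar measure [Mec19]. If $f$ is 1-Lipschitz with values in $\mathbb R^{d+1}$, applying this to its coordinates and then to $|f-\mathbb Ef|$ gives $\mathbb Ee^{cd|f-\mathbb Ef|^2}\le e^{Cd}$.

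**(F2)** (Gordon's inequality [TOH15].) Let $G\in\mathbb R^{n\times d}$, $g\in\mathbb R^d$ and $h\in\mathbb R^n$ be independent and standard Gaussian, and let $\mathcal K$ be compact. Then
$$\mathbb P(\mathcal K\cap\ker G\ne\emptyset)\le2\,\mathbb P(\exists\,\xi\in\mathcal K:\ |h||\xi|\le g\cdot\xi).$$

**(F3)** The average of $C_\delta\log d$ independent, identically distributed symmetric matrices of norm at most $\kappa$ is within $\delta$ of its mean with probability at least $1/2$ [Tro12].

**(F4)** For every event $E$, $\ \mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$.

## 2 Regularity of the Denoising Process

An exact denoiser is much more regular than a general Lipschitz function, because $e^\phi$ solves the backward heat equation:
$$\partial_t\phi+\tfrac12\operatorname{tr}\Gamma+\tfrac12|b|^2=0.\tag{2.1}$$
For symmetric $H$, put $\mathcal T[H]=\nabla_y\operatorname{tr}(H\Gamma)$. Differentiating (2.1) shows that
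$$\partial_tb=-\Gamma b-\tfrac12\mathcal T[I],\qquad \Gamma(t,Y_t)+\int_0^t\Gamma(s,Y_s)^2\,\mathrm ds\ \text{ is a martingale.}\tag{2.2}$$

**Lemma 2.1** (Moments). *We have $\mathbb Ee^{c|X|^2}\le e^d$. For $0\preceq\Pi\preceq3I$, the probability measure $\mu_{\Pi,\eta}\propto e^{\eta\cdot x-x^\top\Pi x/2}\mu$ has second moment at most $C(d+|\eta|^2)$. In particular $|b(t,y)|\le C(\sqrt d+|y|)$.*

*Proof.* Integrating $e^{\phi(0,y)}\le e^{\kappa|y|^2/2}$ against $\mathcal N(0,2cI)$ gives the first claim. Let $s^2$ be the second moment of $\mu_{\Pi,\eta}$. By Jensen's inequality its normalizing constant is at least $e^{-Cd}$. The entropy inequality then gives $cs^2\le d+\mathrm{KL}(\mu_{\Pi,\eta}\|\mu)\le Cd+|\eta|s$. □

By Gronwall's inequality, given $Y_s=y$, the vector $Y_{s'}$ is a $C\sqrt{s'-s}$-Lipschitz function of the driving noise in the Cameron–Martin norm. It therefore inherits Gaussian concentration and the inequalities $\|f-\mathbb Ef\|_{L^p}\le C_p\|\nabla f\|_{L^p}$.

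Replacing $X$ by $X-x_0$ replaces $b(r,w)$ by $b(r,w+rx_0)-x_0$ and preserves the bound on $\Gamma$. We call this *recentering*. It makes $b$ vanish at any chosen point. The next lemma uses only the bound on $\Gamma$.

**Lemma 2.2** (Derivatives). *Let $r_0\le2$ and $b(r_0,w_0)=0$. Use the variables $(\sqrt d\,r,w)$. At $(r_0,w_0)$, every derivative of $\phi$ of order $n\ge2$ in unit directions is bounded by $C_n$. Every first derivative of $\Gamma$ in a unit direction has Frobenius norm at most $C$.*

*Proof.* Let $Z$ have the law of $Y_{r_0+1}-w_0$ given $Y_{r_0}=w_0$. It is centered, with covariance $I+\Gamma(r_0,w_0)$. Let $\psi$ be the cumulant generating function of $\Xi=(-|Z|^2/(2\sqrt d),Z)$. With $h=a/\sqrt d$, the heat kernel formula gives
$$\phi(r_0+h,w_0+z)-\phi(r_0,w_0)=\psi\Big(\frac a{1-h},\frac z{1-h}\Big)-\frac{|z|^2}{2(1-h)}-\frac d2\log(1-h).$$
For unit $\xi$, the centered moments of $\xi\cdot\Xi$ are bounded. Hence so are the derivatives of $\psi$ at zero of order at least two. The first derivative is $(\mathcal O(\sqrt d),0)$. In the chain rule it multiplies higher derivatives of $a/(1-h)$, which are $\mathcal O(d^{-1/2})$. This proves the first claim.

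By the same formula, the derivative of $\operatorname{tr}(H\Gamma)$ in the direction $\xi$ is $\operatorname{Cov}(\xi\cdot\Xi,Z^\top HZ)+\mathcal O(\|H\|_F)$. Finally, $\operatorname{Var}(Z^\top HZ)\le C\,\mathbb E|HZ|^2\le C\|H\|_F^2$. □

By (2.1), the function $\sqrt d\langle\Gamma\rangle$ also has bounded first and second derivatives at such a point. Undoing the recentering, at every $(r,w)$ the linear map
$$\mathcal A[H]=\big(\mathcal T[H],\ d^{-1/2}(\partial_r+b\cdot\nabla)\operatorname{tr}(H\Gamma)\big)\quad\text{satisfies}\quad|\mathcal A[H]|\le C\|H\|_F.\tag{2.3}$$
In particular $\Gamma(r,\cdot)$ is Lipschitz in the Frobenius norm. By concentration,
$$\langle\Gamma(s,Y_s)^n\rangle-\mathbb E\langle\Gamma(s,Y_s)^n\rangle=\mathcal O_*(d^{-1/2}),\qquad n=1,2.\tag{2.4}$$
We write $\bar\beta(s)=\mathbb E\langle\Gamma(s,Y_s)\rangle$ for the mean denoising error per coordinate. By (2.2), $\bar\beta'=-\mathbb E\langle\Gamma^2\rangle$.

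## 3 The Implicit Proposal Process

This section identifies the exact drift, defines its approximation, and proves the random matrix estimate on which both main theorems rest.

### 3.1. The Conditioned Process

The law of $(Y_t)_{t\le1}$ has density $e^{\phi(1,Y_1)}$ with respect to Wiener measure. So for every $v$, the law $\mathbb P^*$ is that of Brownian motion conditioned on $LY_1=v$, reweighted by this density.

For $0\le t\le u\le2$ with $\ell=u-t\le1$, put $\Pi=uP+tQ$, and let $x^*(t,u,\eta)$ be the mean of $\mu_{\Pi,\eta}$. Doob's $h$-transform gives
$$\mathrm dY_t=\Big[P\,\frac{\bar v-Y_t}{1-t}+Q\,x^*(t,1,\eta_t)\Big]\mathrm dt+\mathrm dB^*_t,\qquad\eta_t=\bar v+QY_t,\tag{3.1}$$
under $\mathbb P^*$. Values $u>1$ will be used only in a proof.

### 3.2. Implicit Constant Drift Approximation

Conditioning an auxiliary process with constant drift $x$ gives (3.1) with $x$ in place of $x^*$. Our proposal $\mathbb P^\circ$ is this SDE with $x=b(r,w)$, where $r\in[t,u]$ and $w$ solve
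$$\Phi_r(w):=w-D\,b(r,w)=\eta,\qquad D=rI-\Pi,\tag{3.2}$$
$$(r-t)\big(1+(u-r)\beta\big)=\alpha\ell.\tag{3.3}$$
Equation (3.2) moves the free coordinates forward from time $t$, and the constrained coordinates backward from time $u$, both with drift $x$, until they reach the common time $r$.

We use two choices of $\beta$: the *local clock* $\beta=\langle\Gamma(r,w)\rangle$ in Section 4, and the *mean clock* $\beta=\bar\beta(r)$ in Section 5. We write $\mathbb P^\circ_M$ when $x$ is updated only at the times $i/M$.

Put $q=(r-t)/\ell$. Equation (3.3) gives $q\le\alpha$ and
$$A:=(I-\beta D)^{-1}=a_PP+a_QQ,\qquad a_P=\frac q\alpha=\frac1{1+(u-r)\beta},\qquad a_Q=\frac{1-q}{1-\alpha},$$
$$S:=DA=\gamma(\alpha I-P),\qquad\gamma=\ell a_Pa_Q .$$
So the clock is chosen to make $S$ traceless. With $K=\Gamma-\beta I$ and $R=(I-SK)^{-1}$, the identity $A=I+\beta S$ yields
$$(I-D\Gamma)^{-1}=RA,\qquad\Gamma(I-D\Gamma)^{-1}=\beta A+AKRA.\tag{3.4}$$

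**Lemma 3.1** (Solving the state equation). *Let $\mathcal B$ be a closed ball with center $w_0$ and radius $\varrho\le\infty$. Suppose that $\|(I-D\bar\Gamma)^{-1}\|\le C_0$ for all $\bar\Gamma$ in the convex hull of $\Gamma(r,\mathcal B)$, and that $\varepsilon_0=|\Phi_r(w_0)-\eta|\le c\varrho$.*

*Then $|w-w'|\le C_0|\Phi_r(w)-\Phi_r(w')|$ on $\mathcal B$, and (3.2) has exactly one solution there. Gradient descent on $\frac12|\Phi_r-\eta|^2$ from $w_0$, with step $h\le c/(1+\varepsilon_0)$, reduces the residual by a factor $1-ch$ per step.*

*Proof.* Integrating the Jacobian along a segment gives the first claim. The gradient of the objective has norm comparable to the residual, and by Lemma 2.2 its Hessian has norm at most $C(1+|\Phi_r-\eta|)$. This gives the stated decrease. The steps have total length at most $C\varepsilon_0$, so the iterates stay in $\mathcal B$ and converge to a solution. □

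### 3.3. Averaging over the Condition Matrix

Write $P=UP_0U^\top$ with $U$ Haar distributed on $SO(d)$, and put $\omega=\alpha(1-\alpha)$.

**Lemma 3.2** (Averaged resolvents). *Let $K$ be a deterministic symmetric matrix and $\gamma$ a number, with $\|K\|,|\gamma|\le C_0$ and $\zeta:=\gamma^2\omega\langle K^2\rangle\le1-1/C_0$. Suppose that the event*
$$\Omega=\{\|(I-\lambda SK)^{-1}\|\le C_0\text{ for all }\lambda\in[0,1]\}$$
*has probability at least $1-d^{-10}$. Let $\Lambda\in\{P,Q\}$ and $H=R\Lambda R^\top$. There is a cutoff $\chi(U)\in[0,1]$, equal to one on $\Omega$, such that $\chi R$ and $\chi H$ are $C$-Lipschitz in the Frobenius norm and*
$$\Big\|\mathbb E[\chi H]-\frac{\langle\Lambda\rangle}{1-\zeta}I\Big\|+\big|\gamma\,\mathbb E[\chi\langle\Lambda KR\rangle]\big|\le C\delta,\qquad\delta=|\langle K\rangle|+1/d .$$

*Proof.* Let $\chi$ be $2C_0\min_\lambda s_{\min}(I-\lambda SK)-1$, truncated to $[0,1]$, where $s_{\min}$ is the least singular value. The resolvent identity gives the Lipschitz bounds. A bar denotes $\mathbb E[\chi\,\cdot\,]$, and error terms are in operator norm.

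The matrices $F=RS$ and $KR$ are symmetric, and $R=I+FK=I+SKR$. Let $E=E_{ij}$ be the antisymmetric matrix with entries $1$ at $(i,j)$ and $-1$ at $(j,i)$. Differentiating along $U\mapsto e^{hE}U$ gives $\partial S=ES-SE$, and therefore
$$\partial F=REF-FER^\top,\qquad\partial H=REH-HER^\top-FEKH+HKEF .$$
For any matrices, $\sum_i(A_1E_{ij}A_2)_{ik}=(\operatorname{tr}(A_1)A_2-A_1^\top A_2)_{jk}$. The derivatives of $\chi F$ and $\chi H$ have mean zero, and the terms containing $\partial\chi$ are negligible. By (F1), normalized traces fluctuate by $\mathcal O(1/d)$. Hence
$$\langle\bar R\rangle\bar F-\langle\bar F\rangle\bar R^\top=\mathcal O(1/d),\tag{3.5}$$
$$\langle\bar R\rangle\bar H-\langle\bar H\rangle\bar R^\top-\langle\bar F\rangle K\bar H+\langle\bar HK\rangle\bar F=\mathcal O(1/d).\tag{3.6}$$

Put $z_1=\langle K\bar R\rangle$, $z_2=\langle\bar FK\rangle$ and $z=|z_1|+|z_2|$. Since $F=S+SKRS$ and $S^2=\gamma^2\omega I+\gamma(2\alpha-1)S$,
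$$f:=\langle\bar F\rangle=\gamma^2\omega z_1+\gamma(2\alpha-1)z_2 .$$
Equation (3.5) gives first $\|\bar F\|\le C(z+1/d)$, and then $\bar F=fI+\mathcal O(z^2+1/d)$. Thus
$$z_2=\mathcal O(\delta+z^2),\qquad z_1=\langle K\rangle+f\langle K^2\rangle+\mathcal O(z^2+1/d)=\zeta z_1+\mathcal O(\delta+z^2).$$
So $z\le C(\delta+z^2)$. This holds with $\lambda\gamma$ in place of $\gamma$ for every $\lambda\in[0,1]$, and $z\le\delta$ at $\lambda=0$. By continuity, $z\le C\delta$ when $\delta$ is small. For other $\delta$ the lemma is trivial.

Both $\gamma\Lambda$ and $\Lambda S$ are bounded linear combinations of $I$ and $S$. So $\gamma\langle\Lambda KR\rangle$ and $\langle\Lambda SKR\rangle$ have barred mean $\mathcal O(\delta)$. Equation (3.6) now gives $\bar H=\langle\bar H\rangle I+\mathcal O(\delta)$. Expanding $H=(I+SKR)\Lambda(I+SKR)^\top$ yields
$$\langle H\rangle=\langle\Lambda\rangle+2\langle\Lambda SKR\rangle+\gamma^2\omega\langle HK^2\rangle+\gamma(2\alpha-1)\langle SKHK\rangle,$$
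where
$$\langle SKHK\rangle=\langle HK\rangle-\langle\Lambda KR\rangle.\tag{3.7}$$
Averaging gives $\langle\bar H\rangle=\langle\Lambda\rangle+\zeta\langle\bar H\rangle+\mathcal O(\delta)$. □

## 4 Arbitrary Conditions

The exact drift $x^*$ is a martingale. We show that the implicit drift is almost one, and compare the two backward in time.

Lemma 3.2 concerns a fixed matrix, whereas the implicit point depends on $L$. We overcome this by showing that the points at which the lemma fails have very small volume.

**Theorem 4.1** (Bounded weights for every condition). *There is $c_0=c_0(\kappa)>0$ such that the following holds for $m\le c_0d$. With the local clock, (3.2)–(3.3) have a unique solution. With probability at least $1-e^{-d}$ over $L$,*
$$|x^*(t,1,\eta)-x(t,1,\eta)|^2\le C\log\mathsf n(\eta)\qquad\text{for all }t\in[0,1],\ \eta\in\mathbb R^d.\tag{4.1}$$
*On the same event, for all $v$ and all real $p$, the laws $\mathbb P^*$ and $\mathbb P^\circ$ are equivalent, and $W=\mathrm d\mathbb P^*/\mathrm d\mathbb P^\circ$ satisfies $\mathbb E^\circ W^p\le\mathsf n(\bar v)^{C_p}$.*

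*Proof.* **The implicit point.** For $0\preceq\bar\Gamma\preceq\kappa I$, the matrix $I+\ell P\bar\Gamma$ is block triangular with diagonal blocks $\succeq I$. Its inverse is therefore bounded. For small $c_0$ and $|r-t|\le2c_0$, so is the inverse of
$$I-D\bar\Gamma=I+\ell P\bar\Gamma-(r-t)\bar\Gamma.$$
By Lemma 3.1, $\Phi_r$ is a bi-Lipschitz bijection. Put
$$w_r(\eta)=\Phi_r^{-1}(\eta),\qquad x_r=b(r,w_r),\qquad\beta_r=\langle\Gamma(r,w_r)\rangle.$$

Recentering preserves (3.2) if $\eta$ is replaced by $\eta-\Pi x_0$. So Lemma 2.2 and the implicit function theorem apply at every point. They show that $x_r(\eta)$ and $\sqrt d\,\beta_r(\eta)$ have bounded first and second derivatives in $(\sqrt d\,r,\eta)$, and that $|\partial_rw_r-x_r|\le C\sqrt d$.

In particular, $r\mapsto t+\alpha\ell/(1+(u-r)\beta_r)$ is a $C\alpha$-contraction of $[t,t+\alpha\ell]$. It has a unique fixed point $r(\eta)$, and $\sqrt d\,r(\eta)$ has bounded first and second derivatives. Consequently
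$$\nabla x=\Gamma(I-D\Gamma)^{-1}+\partial_rx_r\,(\nabla r)^\top\tag{4.2}$$
is bounded. Differentiating in $t$ in the same way gives $|\partial_tx|\le C(\sqrt d+|\eta|)$.

**The defect.** By (2.1), the solution $(r,w,x)$ is a stationary point of
$$\phi(r,w)-x\cdot(w-\eta)+\tfrac12x^\top Dx+\frac m2\log\frac{r-t}{\ell}+\frac{d-m}2\log\frac{u-r}{\ell}.$$
Let $\Psi(t,u,\eta)$ be the stationary value. Then $\nabla\Psi=x$, and (3.3) gives
$$\partial_t\Psi=-\tfrac12|Qx|^2-\tfrac12\beta\operatorname{tr}(QA),\qquad\partial_u\Psi=-\tfrac12|Px|^2-\tfrac12\beta\operatorname{tr}(PA).$$
Along a line $\sigma\mapsto(t,u)$, with $\dot\Pi=\dot uP+\dot tQ$, define
$$G=\partial_\sigma\Psi+\tfrac12\operatorname{tr}(\dot\Pi\nabla x)+\tfrac12x^\top\dot\Pi x.\tag{4.3}$$
By (3.4) and (4.2),
$$G=\dot u\,G_P+\dot t\,G_Q+\tfrac12\nabla r\cdot\dot\Pi\,\partial_rx_r,\qquad G_\Lambda=\tfrac12a_\Lambda^2\operatorname{tr}(\Lambda KR).$$
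The last term of $G$ has a bounded gradient, by the first step.

Regard $G_\Lambda$ as a function of $\ell$ and of an arbitrary matrix $0\preceq\Gamma\preceq\kappa I$. To do so, put $\beta=\langle\Gamma\rangle$ and let $q\in[0,\alpha]$ solve $q(1+\ell\beta(1-q))=\alpha$. The coefficients $a_P,a_Q$ are smooth functions of $\ell\beta$, so their $\beta$-derivatives are $\mathcal O(\gamma)$. A change $K'$ in $K$ changes $KR$ by $R^\top K'R$ to first order, and $\gamma\partial_\gamma\langle\Lambda KR\rangle=\langle SKHK\rangle$. With (3.7),
$$\nabla_\Gamma G_\Lambda=\tfrac12a_\Lambda^2\big(H-\langle H\rangle I\big)+\big(c_1\gamma\langle\Lambda KR\rangle+c_2\langle HK\rangle\big)I,$$
where $c_1,c_2$ are bounded and do not depend on $L$.

Lemma 3.2 applies with $\chi\equiv1$ and $\langle K\rangle=0$. So for fixed $\Gamma$, the matrix $\nabla_\Gamma G_\Lambda$ is $C$-Lipschitz in $U$ and has mean $\mathcal O(1/d)$. Define
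$$\Theta(\ell,r,w)=\max_{\Lambda\in\{P,Q\}}\big|\mathcal A\big[\nabla_\Gamma G_\Lambda\big]\big|,$$
with $\mathcal A$ and $\Gamma$ evaluated at $(r,w)$. By (2.3) and (F1), $\mathbb Ee^{cd\Theta^2}\le e^{Cd}$ at each fixed argument. At the implicit point, the chain rule gives $|\nabla G|\le C(1+\Theta)$.

**One event for all conditions.** By Lemma 2.2, $\Theta$ is $d^C$-Lipschitz in $\ell$ and along each curve $r\mapsto(r,w_r(\eta))$. Choose a grid of $d^{C'}$ pairs $(\ell',r')$ so fine that
$$|\nabla G(\eta)|\le C+C\max_{\ell',\ |r'-t|\le2c_0}\Theta\big(\ell',r',w_{r'}(\eta)\big).\tag{4.4}$$
We have $\int\mathsf n(w)^{-2d}\mathrm dw\le e^{Cd}$. By Markov's inequality, with probability at least $1-e^{-d}$,
$$\sum_{\ell',r'}\int e^{cd\,\Theta(\ell',r',w)^2}\,\mathsf n(w)^{-2d}\,\mathrm dw\le e^{Cd}.\tag{4.5}$$
Fix such an $L$.

**Backward comparison.** Fix $t_0<1$ and $\eta_0$. For $\sigma\in[0,1]$, let
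$$(t,u)=\big(t_0+\sigma(2-t_0),\ 1+\sigma\big).$$
Draw $X'\sim\mu_{P+t_0Q,\eta_0}$ and put $\eta_\sigma=\eta_0+\sigma\dot\Pi X'+\dot\Pi^{1/2}B'_\sigma$, for an independent Brownian motion $B'$. Since $u$ increases as well as $t$, noise enters in all $d$ directions. Hence $\eta_\sigma$, and each $w_{r'}(\eta_\sigma)$, has density at most $(C/\sigma)^d$.

Also $\mathsf n(w_{r'}(\eta))\le C\mathsf n(\eta)$. So (4.4) and (4.5) give
$$\mathbb E\big[e^{cd|\nabla G(\eta_\sigma)|^2}\mathsf n(\eta_\sigma)^{-2d}\big]\le(C/\sigma)^d .$$
By Jensen's inequality and Lemma 2.1,
$$\mathbb E|\nabla G(\eta_\sigma)|^2\le C\log\big(\mathsf n(\eta_0)/\sigma\big).$$

In the filtration of $\eta_\sigma$, the process $x^*$ is a martingale and $\eta_\sigma$ has drift $\dot\Pi x^*$. Put $\Delta=x^*-x$. By Itô's formula and the gradient of (4.3), the drift of $x$ is $\nabla x\,\dot\Pi\Delta+\nabla G$. At $\sigma=1$ we have $t=r=u=2$, so $\Delta_1=0$. Therefore
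$$\mathbb E|\Delta_\sigma|\le\int_\sigma^1\big(C\,\mathbb E|\Delta_{\sigma'}|+\mathbb E|\nabla G(\eta_{\sigma'})|\big)\mathrm d\sigma' .$$
Gronwall's inequality gives (4.1).

**The weights.** The constrained coordinates have the same law under $\mathbb P^*$ and $\mathbb P^\circ$. In the free coordinates both drifts have linear growth. By Girsanov's theorem, $W$ is the stochastic exponential of $\int Q\Delta\cdot\mathrm dB$, where $\Delta$ is now evaluated along the proposal. By Cauchy–Schwarz and (4.1),
$$(\mathbb E^\circ W^p)^2\le\mathbb E^\circ\exp\Big(|2p^2-p|\int_0^1|\Delta|^2\mathrm dt\Big)\le\mathbb E^\circ\sup_t\mathsf n(\eta_t)^{C_p}.\tag{4.6}$$
Since $\sup_t|\eta_t|\le C(\sqrt d+|\bar v|+\sup_t|B_t|)$, the claim follows. □

## 5 Typical Conditions

For larger $m$, equation (3.2) may have several solutions. We select one by message passing. We then show that it lies within bounded distance of a state of the *unconditioned* process, under a suitable coupling. Throughout this section $u=1$, $v=LY_1$, and the mean clock is used.

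### 5.1. The Admissible Range

Let $J_s=I+(1-s)\Gamma(s,Y_s)$, the Jacobian of $y\mapsto\mathbb E[Y_1\mid Y_s=y]$. Define its effective rank and its degrees of freedom by
$$\operatorname{rk}(s)=\frac{(\mathbb E\operatorname{tr}J_s)^2}{\mathbb E\operatorname{tr}J_s^2},\qquad\operatorname{df}(s)=s\,\mathbb E\operatorname{tr}J_s .$$

**Assumption 5.1.** *For some $\epsilon>0$ we have $m\ge\epsilon d$, and for every $s\in[0,1]$, either $m\le(1-\epsilon)\operatorname{rk}(s)$ or $\operatorname{df}(s)\le(1-\epsilon)m$.*

Thus $m$ must avoid the set $\bigcup_s[\operatorname{rk}(s),\operatorname{df}(s)]$, with a margin. Taking $s=1$ gives $m\le(1-\epsilon)d$. The assumption always holds if $\epsilon d\le m\le(1-\epsilon)d/(1+\kappa)$.

Fix $t$. For $\varsigma\ge1$ put
$$s=1-\ell/\varsigma,\qquad V(\varsigma)=\mathbb E\operatorname{tr}J_s/\varsigma,\qquad f(\varsigma)=1+m/V(\varsigma)-\varsigma .$$
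The zeros of $f$ correspond to the roots of (3.3). By (2.2), $V'=-\mathbb E\operatorname{tr}J_s^2/\varsigma^2$, so
$$f'=m/\operatorname{rk}(s)-1\ge\alpha-1.$$
Moreover $(\varsigma-1)V\le\operatorname{df}(s)$ and $f\le1-\epsilon\varsigma$. Assumption 5.1 therefore implies that at every point $f'\le-\epsilon$ or $f\ge c$. Hence $f$ has a unique zero $\varsigma_*\le1/\epsilon$, at which $f'\le-\epsilon$, and $f(\varsigma)\ge c(\varsigma_*-\varsigma)$ on $[1,\varsigma_*]$.

Put $\varsigma_0=1$, $V_j=V(\varsigma_j)$ and $\varsigma_{j+1}=1+m/V_j$. The increments $\delta_j=\varsigma_{j+1}-\varsigma_j$ satisfy
$$\varsigma_*-\varsigma_j\le C\delta_j\le C'(1-c)^j,\qquad\delta_{j+1}\ge\alpha\delta_j,\qquad\delta_0\ge c.\tag{5.1}$$

Let $s_j=1-\ell/\varsigma_j$. Starting from $w^0=Y_t$ and $z^{-1}=0$, iterate
$$y^j=w^j+(1-s_j)b(s_j,w^j),\qquad z^j=z^{j-1}+\frac{L^\top(v-Ly^j)}{V_j},\qquad w^{j+1}=\frac{Y_t+(\varsigma_{j+1}-1)y^j+z^j}{\varsigma_{j+1}}.\tag{5.2}$$
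Let $\hat w_t=w^{k_0}$, where $k_0=\lceil\sqrt{\log d}\rceil$. From $\hat w_t$, take $\lceil\sqrt d\log^2d\rceil$ gradient steps of size $d^{-1/2}$ as in Lemma 3.1. Let $\hat x_t$ be $b(r,\cdot)$ at the resulting point, replaced by zero if its norm exceeds $d$. The proposal $\mathbb P^\circ_M$ uses $\hat x$.

**Theorem 5.1** (Bounded relative entropy). *Let Assumption 5.1 hold, and write $x_t^*=x^*(t,1,\eta_t)$. With expectations taken over $L$ and $Y$,*
$$\sup_{t\le1}\mathbb E|x^*_t-\hat x_t|^2\le C,\qquad\mathbb E\,\mathrm{KL}(\mathbb P^*\|\mathbb P^\circ_M)\le C+\frac{\kappa d}{2M}.$$

We may take $d$ large. Put $\varrho=\sqrt d/\log d$ and $\bar k=\mathbb E\langle(\Gamma(r,Y_r)-\beta I)^2\rangle$. Let $\mathcal M$ be the convex set of matrices $0\preceq\bar\Gamma\preceq\kappa I$ with
$$|\langle\bar\Gamma\rangle-\beta|\le(\log d)^{-1/2},\qquad\langle(\bar\Gamma-\beta I)^2\rangle\le\bar k+(\log d)^{-1/2}.$$

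### 5.2. Proof of Theorem 5.1

The proof uses Lemmas 5.1 and 5.3 below, whose constants are uniform in $t$.

**Selecting the solution.** Call a time $t$ *good* if the following hold.

1. $|Y_t|+|\bar v|+\|L\|\le C_0\sqrt d$.
2. $\|(I-D\bar\Gamma)^{-1}\|\le C_0$ on the convex hull of $\beta I$ and $\{\Gamma(r,w):|w-\hat w_t|\le\varrho\}$.
3. $|\Phi_r(\hat w_t)-\eta_t|\le\varrho/\log d$.

By Lemmas 2.1, 5.1 and 5.3, each fixed $t$ is good w.o.p. This remains true if all three bounds are halved and the radius in item 2 is doubled. In the region of item 1, the quantities involved are $d^C$-Lipschitz in $(t,Y_t)$. A union bound over a polynomial grid, together with the modulus of continuity of $Y$, shows that w.o.p. all times are good.

At good times, let $w_t$ be the solution given by Lemma 3.1 and put $x_t=b(r,w_t)$. Then $|\hat x_t-x_t|\le1$. At other times put $x_t=0$. All these quantities are polynomially bounded, so exceptional events are negligible below.

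Under the coupling of Lemma 5.1, w.o.p. $|w_t-Y_r|\le C_0|\Phi_r(Y_r)-\eta_t|$. So $w_t$ lies w.o.p. in the set
$$\mathcal S=\{w:\ |w|\le C\sqrt d,\ \Gamma(r,w)\in\mathcal M\}.$$
By (2.3) and (2.4), the matrix $K=\Gamma(r,w_t)-\beta I$ satisfies
$$\mathbf 1_{\rm good}\big(|\langle K\rangle|+|\langle K^2\rangle-\bar k|\big)=\mathcal O_*(d^{-1/2}).\tag{5.3}$$

**The speed of the clock.** Put $\bar\zeta=\gamma^2\omega\bar k$. Substitution gives $m/\operatorname{rk}(r)=\alpha+(1-\alpha)\bar\zeta$, so $\bar\zeta\le1-\epsilon$. Now differentiate $\langle S\rangle=0$ in $t$, using
$$\dot S=A(\dot rI-Q)A+S^2\bar\beta'\dot r,\qquad\langle A^2\rangle=1+\beta^2\langle S^2\rangle,\qquad\bar\beta'=-\beta^2-\bar k.$$
The result is $\dot r=a_Q^2(1-\alpha)/(1-\bar\zeta)$.

**The drift of $x_t$.** Work in the filtration of $(L,v,Y_{\le t})$, and put $\Delta=x^*-x$. On an interval of good times, $w_t$ follows a smooth branch of (3.2), by uniqueness. Thus
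$$\mathrm dw=Q(\mathrm dB^*+\Delta\,\mathrm dt)+x\,\mathrm dr+D\,\mathrm dx .$$
By (3.4), the martingale part of $\mathrm dw$ is $a_QRQ\,\mathrm dB^*$. Itô's formula and (2.2) give
$$(I-\Gamma D)\,\mathrm dx=\Gamma Q(\mathrm dB^*+\Delta\,\mathrm dt)+\tfrac12a_Q^2\,\mathcal E_t\,\mathrm dt,\qquad\mathcal E_t=\mathcal T\Big[H-\frac{1-\alpha}{1-\bar\zeta}I\Big],\tag{5.4}$$
where $H=RQR^\top$.

For each fixed $w\in\mathcal S$, Lemma 5.3(a) and (3.4) verify the hypothesis of Lemma 3.2. Choose the constant in that lemma so large that $\chi=1$ at $w_t$ whenever $t$ is good. Put
$$\Theta(w)=\big|\mathcal T\big[\chi H-\mathbb E[\chi H]\big]\big|,$$
where the expectation is over $L$ with $w$ fixed. By (F1), $\mathbb Ee^{cd\Theta(w)^2}\le e^{Cd}$.

Given $L$, the density of $\eta_t$ is at most $t^{-d}$. Also $\eta_t=\Phi_r(w_t)$, and $\Phi_r$ expands volumes by at most $C^d$. So on the good event, the conditional density of $w_t$ is at most $(C/t)^d$. The volume of $\mathcal S$ is at most $e^{Cd}$. Therefore
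$$\mathbb E\big[\mathbf 1_{{\rm good},\,w_t\in\mathcal S}\ e^{cd\Theta(w_t)^2}\big]\le(C/t)^d .$$
Jensen's inequality, Lemma 3.2, (2.3) and (5.3) now give
$$\mathbb E\big[\mathbf 1_{\rm good}|\mathcal E_t|^2\big]\le C\log(2/t).$$

**Conclusion.** Let $t'$ be the infimum of the times in $[t,1]$ that are not good, or $1$ if there are none. W.o.p. $t'=1$ and $x_1=b(1,Y_1)=x_1^*$. Hence $\|\Delta_{t'}\|_{L^2}\le1$. Since $x^*$ is a martingale, optional stopping in (5.4) yields
$$\|\Delta_t\|_{L^2}\le1+C\int_t^1\Big(\|\Delta_s\|_{L^2}+\sqrt{\log(2/s)}\Big)\mathrm ds .$$
Gronwall's inequality gives the first claim.

By Girsanov's theorem, the expected relative entropy is at most $\frac12\int_0^1\mathbb E|x_t^*-\hat x_{\lfloor Mt\rfloor/M}|^2\mathrm dt$. The increments of $x^*$ are orthogonal to the past and have total variance at most $\kappa d$. This gives the second claim. □

### 5.3. Lemmas for Theorem 5.1

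Everything constructed at time $t$ is a function of $(Y_t,Y_1,L^\top L)$. We are therefore free to couple $L$ with the path between times $t$ and $1$.

**Lemma 5.1** (Coupling). *Fix $t<1$. There is a coupling of $Y$ and $L$, preserving the laws of $Y$ and of $(Y_t,Y_1,L^\top L)$, such that $\Phi_r(Y_r)-\eta_t=\mathcal O_*(1)$ and, w.o.p., $|\hat w_t-Y_r|\le\sqrt d/\log^3d$.*

*Proof.* **The bridge.** With $s=1-\ell/\varsigma$, put
$$Z=Y_1/\sqrt\ell,\qquad\theta(\varsigma)=\varsigma Y_s/\sqrt\ell,\qquad e(\varsigma)=Z-\mathbb E[Z\mid Y_s].$$
Given $Y_t$ and $Y_1$, the path between them is a Brownian bridge. Therefore
$$\theta(\varsigma)=\theta(1)+(\varsigma-1)Z+\tilde B(\varsigma),$$
where $\tilde B$ is a Brownian motion with $\tilde B(1)=0$, independent of $(Y_t,Y_1)$. Itô's formula gives
$$e(\varsigma)=\ell^{-1/2}\int_s^1J\,\mathrm dB,\qquad\mathrm d\tilde B=\ell^{-1/2}\varsigma\,\mathrm dB_s-e\,\mathrm d\varsigma.\tag{5.5}$$

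Write $e_j=e(\varsigma_j)$ and define
$$g_j=\frac{\tilde B(\varsigma_{j+1})-\tilde B(\varsigma_j)}{\sqrt{\delta_j}},\qquad p_j=\sqrt{\frac m{\delta_j}}\Big(\frac{e_j}{V_j}-\frac{e_{j-1}}{V_{j-1}}\Big),$$
where terms with index $-1$ are zero. We have $\mathbb E[e_i\cdot e_j]=V_{\max(i,j)}$ and $1/V_j-1/V_{j-1}=\delta_j/m$. By (5.5), $\mathbb E[g_i\cdot e_j]=-\sqrt{\delta_i}V_j$ for $j>i$. For $j\le i$ this expectation is zero, by independence. Hence
$$\mathbb E[p_i\cdot p_j]=\mathbf 1_{i=j},\qquad\mathbb E[(\sqrt m\,p_i+g_i)\cdot e_j]=\sqrt{\delta_j}\,V_j\mathbf 1_{i=j}.\tag{5.6}$$

**Concentration.** For $U=\int(\varphi I+\psi J)\,\mathrm dB$ with deterministic scalar functions $\varphi,\psi$, put $[U]=\|\varphi\|_{L^2}+\|\psi\|_{L^2}$. Itô's product rule, the Burkholder inequality and (2.4) give
$$U=\mathcal O_*(\sqrt d\,[U]),\qquad U\cdot U'-\mathbb E[U\cdot U']=\mathcal O_*(\sqrt d\,[U][U']).\tag{5.7}$$
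By (5.5), $[g_j]\le C$. If $\varphi=0$, then $[U]^2\le\mathbb E|U|^2/d$, because $J\succeq I$. Thus $[p_j]\le d^{-1/2}$. By (5.1), also $[e_j-e_{i-1}]\le C\sqrt{\delta_i}$ for $i\le j$.

Let $k=\lceil\log^2d\rceil$. Orthonormalize $p_0,\dots,p_k$ to obtain $q_0,\dots,q_k$, and let $\mathsf P_j$ project onto the span of $q_0,\dots,q_j$. The distance $|q_j-p_j|$ is at most a constant times the Frobenius distance between the Gram matrix of $p_0,\dots,p_j$ and the identity. So $q_j-p_j=\mathcal O_*((j+1)/\sqrt d)$.

**The matrix.** Take independent chi variables $\chi_j$ with $m-j$ degrees of freedom, and an independent standard Gaussian matrix $\tilde L$ with $m-k-1$ rows. Let $L$ have the rows
$$l_j=\chi_jq_j+(I-\mathsf P_j)g_j,\qquad0\le j\le k,$$
followed by the rows of $\tilde L(I-\mathsf P_k)$.

Rotating the rows of a Gaussian matrix gives the following decomposition. A Wishart matrix with $n$ degrees of freedom on a subspace $E$, containing a unit vector $q$, has the law of $ll^\top$ plus an independent Wishart matrix with $n-1$ degrees of freedom on $E\cap q^\perp$. Here $l$ is $q$ times a chi variable with $n$ degrees of freedom, plus a standard Gaussian vector in $E\cap q^\perp$.

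Now $q_j$ depends only on $(Y_t,Y_1,g_0,\dots,g_{j-1})$. By backward induction on $j$, the matrix $L^\top L$ is Wishart given $(Y_t,Y_1)$, as required.

**The two identities.** Both $l_j-\sqrt m\,q_j-g_j$ and $l_j-\sqrt m\,p_j-g_j$ are $\mathcal O_*(j+1)$. By (5.1), $\sum_i(i+1)\sqrt{\delta_i}\le C$. Hence, uniformly in $j\le k$,
$$\sum_{i\le j}\sqrt{\delta_i}\,l_i=(\varsigma_{j+1}-1)e_j+\tilde B(\varsigma_{j+1})+\mathcal O_*(1).\tag{5.8}$$
All rows after $l_j$ are orthogonal to $e_j$. For $i\le j$, (5.6) and (5.7) therefore give
$$l_i\cdot e_j=l_i\cdot(e_j-e_{i-1})=\sqrt{\delta_j}\,V_j\mathbf 1_{i=j}+\mathcal O_*\big((i+1)\sqrt{\delta_id}\big).\tag{5.9}$$

The difference $\varsigma_*-\varsigma_k$ is smaller than any power of $1/d$. By (5.9), $Le_k=\mathcal O_*(\sqrt d)$. The least singular value of $L$ is w.o.p. at least $c\sqrt d$, so $Pe(\varsigma_*)=\mathcal O_*(1)$. The left side of (5.8) lies in the row space of $L$. The first claim now follows from the identity
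$$\Phi_r(Y_r)-\eta_t=\sqrt\ell\,\Big(-Pe(\varsigma_*)+Q\big[(\varsigma_*-1)e(\varsigma_*)+\tilde B(\varsigma_*)\big]\Big).$$

By (5.8) and (5.9), the sequences $Y_{s_j}$ and $\sqrt\ell\sum_{i\le j}\sqrt{\delta_i}\,l_i$ satisfy (5.2) up to errors $\mathcal O_*(1)$. When $\|L\|\le C\sqrt d$, each step of (5.2) is $C$-Lipschitz. So w.o.p. $|\hat w_t-Y_{s_{k_0}}|\le C^{k_0}d^{0.1}$. Also w.o.p. $|Y_{s_{k_0}}-Y_r|\le C\sqrt d\,(1-c)^{k_0/2}$. This proves the second claim. □

For product data the Jacobians $\Gamma$ are diagonal. The next lemma is a substitute for this structure that holds for every Lipschitz denoiser.

**Lemma 5.2** (Few Jacobians). *Let $r\le1$ and $\rho\ge1$. The convex hull of $\{\Gamma(r,w):|w-\bar w|\le\rho\}$ has a $\delta$-net in operator norm with at most $\exp(C_\delta\rho^2\log d)$ elements.*

*Proof.* Let $\nu_w$ be the law of $Y_{r+h}$ given $Y_r=w$. By (2.2), $\Gamma(r,w)$ is within $\kappa^2h$ of $\int\Gamma(r+h,\cdot)\,\mathrm d\nu_w$. Choose $h\le1$ with $\kappa^2h\le\delta/4$.

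The laws $\nu_w$ form an exponential family with parameter $w/h$ and covariance at most $h(1+\kappa)I$. So $\mathrm{KL}(\nu_w\|\nu_{\bar w})\le C\rho^2/h$. By convexity, both statements extend to each matrix $\bar\Gamma$ in the hull and a corresponding mixture $\nu$.

Draw $n=C_\delta\log d$ points from $\nu$. By (F3), with probability at least $1/2$ their average of $\Gamma(r+h,\cdot)$ is within $\delta/2$ of $\bar\Gamma$. By (F4), this event has probability at least $\exp(-C_\delta\rho^2\log d)$ under $\nu_{\bar w}^{\otimes n}$. For matrices more than $\delta$ apart these events are disjoint. This bounds the size of a maximal separated set. □

**Lemma 5.3** (Stability). *Each of the following statements holds w.o.p.*

*(a) For a given deterministic matrix in $\mathcal M$, we have $\|(I-D\bar\Gamma)^{-1}\|\le C$ on the segment joining it to $\beta I$.*

*(b) Under the coupling of Lemma 5.1, the same bound holds on the convex hull of $\beta I$ and $\{\Gamma(r,w):|w-Y_r|\le3\varrho\}$.*

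*Proof.* Put $\tau=\varsigma_*-1$, $V_*=V(\varsigma_*)$ and $V_{**}=-V'(\varsigma_*)$. Then $\tau V_*=m$ and $\tau V_{**}\le(1-\epsilon)V_*$.

For $\bar\Gamma\in\mathcal M$, let $\Sigma=(I+(1-r)\bar\Gamma)/\varsigma_*$. Then $\operatorname{tr}\Sigma=V_*+o(d)$, $\operatorname{tr}\Sigma^2\le V_{**}+o(d)$, and
$$I-D\bar\Gamma=\big(P+Q(\Sigma^{-1}-\tau I)\big)\,\varsigma_*\Sigma .$$
The first factor is block triangular. So it suffices to show, for a small constant $\nu$, that
$$\xi^\top\Sigma^{-1}\xi>\tau+\nu\epsilon/2\qquad\text{for all unit }\xi\in\ker L.\tag{5.10}$$
It is enough to do this for $\bar\Gamma$ in a net of small constant mesh.

We prove (b). Let $\bar w=Y_{s_{k+1}}$ and $e=e_{k+1}$. Use the ball of radius $4\varrho$ about $\bar w$. By (2.3) and (2.4), the corresponding hull lies in $\mathcal M$ w.o.p. By Lemma 5.2, it has a net of size $e^{o(d)}$ that depends only on $\bar w$.

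Apply an orthogonal transformation to $(g_0,\dots,g_k)$ to obtain $(\bar g,g_1',\dots,g_k')$, with $\bar g$ a positive multiple of $\tilde B(\varsigma_{k+1})$. The $g_i'$ are independent of $(\bar w,e)$.

W.o.p., every unit $\xi$ orthogonal to $l_0,\dots,l_k$ satisfies
$$|\sqrt m\,q_i\cdot\xi+g_i\cdot\xi|\le d^{0.1},\qquad|\bar g\cdot\xi+\sqrt\tau\,e\cdot\xi|\le d^{0.1},$$
where the second bound comes from (5.8). Hence
$$m|\mathsf P_k\xi|^2\le\tau(e\cdot\xi)^2+\sum_i(g_i'\cdot\xi)^2+o(d).\tag{5.11}$$

Condition on everything except $\tilde L$. Consider the unit vectors that are orthogonal to $l_0,\dots,l_k$ and violate the inequality in (5.10) for some element of the net. Apply (F2) to their images under $I-\mathsf P_k$. Up to a factor two and negligible events, failure of (5.10) is then no more likely than the existence of such a vector with
$$m|(I-\mathsf P_k)\xi|^2\le(g\cdot\xi)^2+o(d),$$
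where $g$ is an independent Gaussian vector. Adding (5.11) gives
$$m-o(d)\le|\mathbf G^\top\xi|^2,\qquad\mathbf G=(\sqrt\tau\,e,\ g_1',\dots,g_k',\ g).\tag{5.12}$$

We show that w.o.p. no such vector exists. Let $\Sigma_\nu=(\Sigma^{-1}-\nu I)^{-1}$. Then
$$\operatorname{tr}\Sigma_\nu\le V_*+\nu V_{**}+C\nu^2d.$$
Since $\operatorname{Cov}(e\mid\bar w)=J_{s_{k+1}}/\varsigma_{k+1}$, Cauchy–Schwarz and (2.4) give, w.o.p. and for small $\nu$,
$$\tau\operatorname{tr}\big(\Sigma_\nu\operatorname{Cov}(e\mid\bar w)\big)\le\tau V_{**}+C\nu d\le V_* .$$

Given $\bar w$, the columns of $\mathbf G$ are independent, centered, and Lipschitz images of Gaussian noise. So for each unit $a\in\mathbb R^{k+2}$,
$$|\Sigma_\nu^{1/2}\mathbf Ga|^2\le V_*+\nu V_{**}+C\nu^2d,$$
except with conditional probability $e^{-c\nu^4d}$. Take a union bound over a $\nu^2$-net of such $a$ and over the matrix net. Both have size $e^{o(d)}$. The same bound therefore holds for $\|\Sigma_\nu^{1/2}\mathbf G\|^2$, with a larger $C$. Now (5.12) implies
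$$\xi^\top\Sigma^{-1}\xi\ge\nu+\frac{m-o(d)}{V_*+\nu V_{**}+C\nu^2d}\ge\tau+\nu\Big(1-\frac{\tau V_{**}}{V_*}\Big)-C\nu^2>\tau+\frac{\nu\epsilon}2 .$$
This contradicts the choice of $\xi$ and proves (b).

For (a), use the same argument with no special rows, $\mathsf P_k=0$ and $\mathbf G=g$. □

## 6 Practical Algorithm

The target has an explicit density with respect to conditioned Brownian motion. The discretized proposal can therefore be weighted exactly, and the number of time steps affects only the spread of the weights.

**Algorithm 1.** *Input:* $L$, $v$, the number of steps $M$, and the number of particles $N$.

1. **(Sample step)** Draw $N$ independent paths from $\mathbb P^\circ_M$ at the times $t_i=i/M$. The component $PY$ is a Brownian bridge to $\bar v$. On $[t_i,t_{i+1}]$, the component $QY$ has constant drift $Q\hat x_i$. Here $\hat x_i$ is either the drift of Section 4, computed to accuracy one, or the drift of Section 5.
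2. **(Weight step)** Give each path the log-weight
$$\int_0^1b(1,sY_1)\cdot Y_1\,\mathrm ds-\sum_{i<M}\Big(Q\hat x_i\cdot(Y_{t_{i+1}}-Y_{t_i})-\frac{|Q\hat x_i|^2}{2M}\Big).$$
3. **(Resample step)** Select one path with probability proportional to its weight, and return its endpoint.

**Theorem 6.1** (Consistency, uniformly in the dimension). *Let $\pi_N$ be the law of the output given $(L,v)$, where $N\ge2$.*

*(a) Let $m\le c_0d$ and $M\ge C(d+|\bar v|)$. On the event of Theorem 4.1, for every $v$,*
$$\mathrm{TV}(\pi_N,\mathbb P^*_{Y_1})\le\mathsf n(\bar v)^C/N .$$
*The same bound holds for the mean squared error of the self-normalized estimate of any conditional probability.*

*(b) Let Assumption 5.1 hold, let $v$ be drawn from the model, and let $M\ge d$. Then*
$$\mathbb E\,\mathrm{TV}(\pi_N,\mathbb P^*_{Y_1})\le C/\log N .$$

*Proof.* The integral in step 2 equals $\phi(1,Y_1)-\phi(1,0)$. So the weights are proportional to $W=\mathrm d\mathbb P^*/\mathrm d\mathbb P^\circ_M$. By Jensen's inequality, the selected path has density at least $N/(W+N)$ with respect to $\mathbb P^*$. Hence
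$$\mathrm{TV}\le\mathbb E^*\min(1,W/N).\tag{6.1}$$

For (a), use (4.1) and the bounds on $\nabla x$ and $\partial_tx$. The integrated squared drift error is at most
$$C\log\sup_t\mathsf n(\eta_t)+C\int_0^1|B_t-B_{\lfloor Mt\rfloor/M}|^2\mathrm dt+\frac C{M^2}\Big(d+|\bar v|^2+\sup_t|B_t|^2\Big).$$
For $M$ as stated, the last two terms have bounded exponential moments of the order needed in (4.6). So $\mathbb E^\circ W^2\le\mathsf n(\bar v)^C$. Now use (6.1). The mean squared error is at most $4\,\mathbb E^\circ W^2/N$, by [Aga+17, Theorem 2.1].

For (b), Markov's inequality gives $\mathbb P^\circ_M(W>\sqrt N)\le N^{-1/2}$. By (F4) and (6.1),
$$\mathrm{TV}\le N^{-1/2}+\frac{2\big(\mathrm{KL}(\mathbb P^*\|\mathbb P^\circ_M)+\log2\big)}{\log N}.$$
Apply Theorem 5.1. □

**Remark 6.1** (Cost). In case (a), Lemma 3.1 and the contraction for $r$ compute the drift with polynomially many evaluations of $b$ and $\nabla b$. In case (b), each time step uses $\mathcal O(\sqrt d\log^2d)$ evaluations. A Riemann sum with $\lceil\kappa|Y_1|^2/\delta\rceil$ nodes computes the log-weight to accuracy $\delta$, which changes the output law by $\mathcal O(\delta)$.

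The expected work for accuracy $\delta$ is therefore polynomial in $d$, $\mathsf n(\bar v)$ and $1/\delta$ in case (a). It is $\operatorname{poly}(d)\,e^{C/\delta}$ in case (b).

## 7 Discussion

For exact Lipschitz denoisers and Gaussian condition matrices, in the ranges above, weight collapse is caused by the choice of proposal. Moving the point at which the drift is frozen removes it.

### 7.1. Assumptions

Exactness of the score enters through (2.1). The proofs do not cover a learned drift that is merely Lipschitz. The constants depend on $\kappa$, which is measured relative to the terminal noise, and they may be very large.

Randomness of $L$ is essential to Lemma 3.2. Deterministic masks and frequency conditions, such as those in the experiments of [Boc25], are not covered.

Theorem 5.1 is an average over $L$ and $v$, and its proposal takes the scalar curve $\bar\beta$ as given. Theorem 4.1 has neither restriction, but it requires a small ratio $m/d$.

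### 7.2. Outlook

If $\operatorname{rk}(s)<m<\operatorname{df}(s)$ for some $s$, then the mean clock equation has at least three roots at some time $t$. Such multiplicity is associated with the conjectured hard phase of random linear estimation; see [CYL24]. We do not know whether every efficiently computable proposal collapses there. We also do not know whether the variance bound of Theorem 4.1 extends, for typical $v$, to the whole range of Assumption 5.1.
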